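# Local Utilities with Memory Match Every Subexponential-Communication Protocol on a Fixed Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utility design builds a distributed algorithm by letting agents best respond to local incentives. The classical designs can be optimal at equilibrium and still perform poorly for any fixed number of rounds. We ask whether the method itself is at fault, and show that it is not. Fix the number of agents, a schedule of turns, and an arbitrary class of resource welfare rules. Let each resource set its price from its own history, let agents best respond in mixed actions, and let a lottery choose which response each agent finally plays. Up to an arbitrarily small additive error, such a design attains every worst-case guarantee attainable by any protocol whose messages are subexponential in the number of resources. Action sets are private and may be exponentially large. The optimal guarantee is characterized by an inequality for calibrated forecasts, and the prices solve a linear program. As an application, we show that in this model the optimal $k$-round ratio over all weighted linear congestion games is exactly $1+\sec^{2k+2}\frac{\pi}{2k+2}$.

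## I. Introduction

Game theory offers a simple recipe for coordinating a multi-agent system: give each agent a local utility function and let the agents best respond. Asymptotically, this recipe often loses nothing. In set covering games, a suitable utility rule makes every Nash equilibrium $(1-1/e)$-efficient [4], which is the limit for polynomial-time algorithms unless P = NP [5]. Optimal rules can be computed by linear programming [6], and local taxes attain the optimal approximation ratio in congestion games [7].

The transient looks different. Konda, Chandan, Grimsman and Marden [1] proved that no fixed utility rule guarantees more than $1/2$ in set covering games after any finite number of rounds. They also proved that the asymptotically optimal rule has a one-round guarantee of $0$. Similar barriers hold for concave welfare rules [2], [3]. These results concern one family of algorithms, and other methods, such as continuous greedy [11], approach $1-1/e$ by accumulating many earlier choices. What a designer with a fixed budget of turns needs to know is the best guarantee of *any* distributed algorithm, and whether utility design can reach it. This paper answers both questions when action sets are private and unrestricted and messages have subexponential length.

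Earlier work falls into three groups. The first studies short best response walks for given utilities [8]–[10]. The second studies online algorithms, which correspond to one round. For the sum of squared loads on unrelated machines, Caragiannis [12] obtained the ratio $5$. Borst and Kashaev [13] showed that $5$ is optimal for independent rounding and improved it by correlated rounding. The third group proves round lower bounds for particular problems, including auctions and matching [14], [15], distributed coverage [16], and streaming submodular maximization [17]. To our knowledge, no earlier result identifies the optimal guarantee for arbitrary welfare rules and schedules.

We borrow several ideas. Hiding an optimal action among decoys follows [14]–[17], and the round elimination argument follows [18], [19]. Our price inequality is related to defensive forecasting [20], [21] and to martingale transport duality [22]. Our characterization is a dynamic analogue of the correlation gap [23]. The hard distributions in the applications build on the triangular instance of [24].

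Our contributions are the following.

1. For every class of welfare rules, fixed schedule and target guarantee, we prove a dichotomy. Either a local design with memory and mixed responses attains the target up to any additive error, or every protocol attaining it needs exponentially long messages.
2. We find the optimal $k$-round ratio for weighted linear congestion games for every $k$, with explicit tolls. We also evaluate the optimal set covering guarantee for one sequential round and, asymptotically, for one simultaneous round.

Section II gives the model and Section III states the results. Sections IV and V prove the dichotomy and the congestion formula. Section VI concludes.

## II. Model

*Notation.* We write $[N]=\{1,\dots,N\}$, $z^+=\max\{z,0\}$, and $\Delta_k$ for the set of probability vectors on $[k]$. A function $w$ on $\{0,1\}^n$ is identified with its multilinear extension. Thus, for $y\in[0,1]^n$, $w(y)$ is the expectation of $w$ on independent bits with means $y_1,\dots,y_n$. We put $L_w=\max w-\min w$.

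### A. Games, Schedules and Protocols

A *resource allocation game* has agents $[n]$ and resources $[m]$. Agent $i$ has a nonempty action set $\mathcal A_i\subseteq 2^{[m]}$. Resource $r$ has a *welfare rule* $w_r:\{0,1\}^n\to\mathbb R$ from a given class $\mathcal W$. The welfare of a joint action $a$ is
$$\mathrm W(a)=\sum_{r=1}^m w_r\big(\mathbf 1[r\in a_1],\dots,\mathbf 1[r\in a_n]\big),$$
and $\mathrm{OPT}=\max_a \mathrm W(a)$. The rules are public, while $\mathcal A_i$ is known only to agent $i$. We do not assume that rules are monotone, submodular or anonymous.

An algorithm has *guarantee* $\beta\ge0$ if its joint action satisfies $\mathbb E\,\mathrm W(a)\ge\beta\,\mathrm{OPT}$ in every game. Costs are modeled by nonpositive rules, in which case $\beta\ge1$ is the usual approximation ratio.

**Example 1.** *Set covering games* have rules $w_r(x)=v_r\big(1-\prod_i(1-x_i)\big)$ with $v_r\ge 0$. *Weighted linear congestion games* have rules $w_r(x)=-v_r(\sum_i d_ix_i)^2$ for $x\in\{0,1\}^n$, where $v_r\ge0$ and $d_i>0$ is the public weight of agent $i$.

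**Definition 1.** A *schedule* consists of turns $1,\dots,T$, a mover $i(s)$ for each turn $s$, and a transitive relation $\prec$ such that $s'\prec s$ implies $s'<s$. Every agent has at least one turn, and the turns of each agent are totally ordered by $\prec$.

We read $s'\prec s$ as "turn $s'$ is visible at turn $s$". For a vector $y$ indexed by turns, $y_{\prec s}$ lists the coordinates visible at $s$, and $y_{\preceq s}$ also includes $y_s$. The *$k$-round schedule* of [1] lets agents $1,\dots,n$ move in order $k$ times, with all earlier turns visible. Definition 1 also covers simultaneous rounds and relaying over a fixed network.

In a *$C$-bit protocol*, the mover at turn $s$ sends a message in $\{0,1\}^C$. The message may be any function of its action set, the rules, shared randomness, and the messages of visible turns. At its last turn, the agent uses the same information to commit to an action. Computation is unrestricted.

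### B. Local Utility Designs and Calibrated Forecasts

A *selector* $\nu$ is a distribution over vectors $\tau=(\tau_1,\dots,\tau_n)$ in which $\tau_i$ is a turn of agent $i$. For $y\in[0,1]^T$, put
$$y_\tau=(y_{\tau_1},\dots,y_{\tau_n}),\qquad w_\nu(y)=\mathbb E_{\tau\sim\nu}\,w(y_\tau).$$
The function $w_\nu$ is affine and $L_w$-Lipschitz in each coordinate.

**Definition 2.** A *local utility design* consists of a selector $\nu$ and a continuous *price* $q^w_s(y_{\preceq s})$ for each rule $w$ and turn $s$. At turn $s$, the mover chooses a mixed action $\sigma_s$ that maximizes
$$\mathrm U_s(\sigma)=\sum_{r=1}^m\int_0^{\sigma(r)}q^{w_r}_s\big(y^r_{\prec s},z\big)\,dz, \tag{1}$$
where $\sigma(r)$ is the probability that $\sigma$ uses $r$. It then announces $y^r_s=\sigma_s(r)$ for each $r$. A vector $\tau\sim\nu$ is drawn publicly in advance, and each agent $i$ finally plays an independent sample from $\sigma_{\tau_i}$.

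The price of a resource depends only on its own rule and its own history. The dynamics of [1] arise when the price is $v_rf(1+j)$, with $j$ the number of other current users, responses are pure, and $\nu$ selects the last turns. Definition 2 adds memory, mixed responses and the final lottery.

**Definition 3.** A finitely supported random pair $(X,Y)\in\{0,1\}^n\times[0,1]^T$ is *calibrated* if
$$\mathbb E\big[X_{i(s)}\mid Y_{\preceq s}\big]=Y_s\qquad\text{for every turn } s .$$

One may think of $X_i$ as recording whether agent $i$ uses a random resource in an optimal joint action. Then $Y_s$ is the mover's forecast of its own bit.

The definitions raise three questions.

(a) What is the best guarantee of any protocol with short messages on a given schedule?

(b) Can a local utility design attain it?

(c) Must the guarantee at one horizon be traded against the guarantee at another?

## III. Main Results

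Our main theorem answers (a) and (b) together.

**Theorem 1.** *Fix $n$, a schedule, a class $\mathcal W$ and $\beta\ge0$. Consider the following condition:*
$$\text{there is a selector }\nu\text{ with }\ \mathbb E\,w_\nu(Y)\ge\beta\,\mathbb E\,w(X)\ \text{ for all }w\in\mathcal W\text{ and all calibrated }(X,Y). \tag{2}$$

*(a) If (2) holds, then for every $m$ and $\varepsilon>0$ there is a local utility design with*
$$\mathbb E\,\mathrm W(a)\ge\beta\,\mathrm{OPT}-\varepsilon$$
*in every game with $m$ resources, however ties are broken. It can be run with $O(m\log(2+mTL/\varepsilon))$ bits per turn, where $L=\max_r L_{w_r}$.*

*(b) If (2) fails, there are constants $c,\eta>0$, independent of $m$, with the following property. For all large $m$ and every protocol with at most $2^{cm}$ bits per turn, some game with $m$ resources has*
$$\mathbb E\,\mathrm W(a)\le\beta\,\mathrm{OPT}-\eta m .$$

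Thus, on a fixed schedule, messages of length $2^{o(m)}$ and unlimited computation give no better guarantee than best responses to local prices. Condition (2) involves a single resource and no action sets. The prices in (a) solve a finite linear program, whose size is exponential in $T$.

Part (b) needs no complexity assumption, but its games have exponentially many actions. For nondecreasing rules it remains true if every agent also has the null action, as in [1], since replacing that action by any other cannot lower welfare.

Question (c) has a negative answer once an agent may make several announcements per turn.

**Corollary 1.** *Suppose that $\beta_k$ satisfies (2) for the $k$-round schedule, for each $k\le H$. For every $m$ and $\varepsilon>0$, there is one process, consisting of $H$ local designs, whose joint action at the end of each round $k\le H$ has expected welfare at least $\beta_k\mathrm{OPT}-\varepsilon$.*

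*Proof.* Run the $H$ designs of Theorem 1(a) side by side. In round $k$, each agent plays its final action from the $k$-th design. ∎

The trade-off in [1] therefore comes from using one memoryless rule for all horizons.

We next solve (2) for every horizon in a standard class of games. Put
$$\phi=\frac{\pi}{2k+2},\qquad \rho_k=\sec^{2k+2}\phi .$$

**Theorem 2.** *Consider weighted linear congestion games on the $k$-round schedule.*

*(a) An explicit local utility design with affine prices has approximation ratio at most $1+\rho_k$ for every number of agents and all weights. Condition (2) holds with $\beta=1+\rho_k$.*

*(b) For every $\beta\in[0,1+\rho_k)$, there are a number of agents and weights for which (2) fails. Hence ratio $\beta$ requires messages of $2^{\Omega(m)}$ bits.*

| rounds $k$ | 1 | 2 | 3 | 4 | 5 | large $k$ |
|---|---|---|---|---|---|---|
| $1+\rho_k$ | $5$ | $91/27$ | $2.884$ | $2.652$ | $2.516$ | $2+\frac{\pi^2}{4k}+O(k^{-2})$ |

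For $k=1$, the design is the algorithm of Caragiannis [12], applied to general action sets. There is no conflict with the ratio below $5$ in [13], which concerns actions consisting of a single resource.

Finally, we return to set covering to illustrate how the answer depends on $n$ and on the schedule.

**Theorem 3.** *For set covering games with $n$ agents, the largest $\beta$ satisfying (2) is*

*(a) $\frac12+\frac1{2n}$ on the one-round schedule;*

*(b) $(2+o(1))/\sqrt n$ if each agent has one turn and no turn sees another.*

*Proof.* By scaling, it suffices to consider $w(y)=1-\prod_i(1-y_i)$. Each agent has one turn, so there is only one selector.

(a) Let $\alpha_n=(n+1)/(2n)$, so that $\alpha_1=1$ and $\alpha_n=1-1/(4\alpha_{n-1})$. We prove (2) by induction, the case $n=1$ being immediate.

Condition on $Y_1=h$. The remaining coordinates are then calibrated. Let $p\in[0,1-h]$ be the probability that $X_1=0$ and some later $X_i$ equals $1$. Then
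$$\mathbb E\,w(X)=h+p,\qquad \mathbb E\,w(Y)\ge h+(1-h)\alpha_{n-1}p .$$
The inequality $h+(1-h)\alpha_{n-1}p\ge\alpha_n(h+p)$ is affine in $p$. It holds at $p=0$. It holds at $p=1-h$ because $h+(1-h)^2\alpha_{n-1}\ge1-1/(4\alpha_{n-1})$.

For tightness, take $G$ uniform on $[n]$, and let $X_i=\mathbf 1[G=i]$ and $Y_i=\mathbf 1[G\ge i]/(n-i+1)$. This pair is calibrated, $w(X)=1$, and $w(Y)=G/n$ has mean $\alpha_n$.

(b) For $n\ge2$ let $u=n^{-1/2}$, and consider $n+1$ outcomes. With relative weight $1$, we have $X=0$ and every $Y_i=u$. For each $i$, with relative weight $u/(1-u)$, we have $X_i=1$, $Y_i=u$ and all other coordinates zero. This pair is calibrated, and
$$\frac{\mathbb E\,w(Y)}{\mathbb E\,w(X)}\le \frac{1-u}{nu}+u\le\frac2{\sqrt n}.$$

Conversely, fix $b\in(0,2)$, let $n$ be large, and put $\beta=b/\sqrt n$. Let $q(z)=(\beta-z)^+/(1-z)$, with $q(1)=0$. With $S=\sum_iy_i$ and $A=n\beta^2/(4(1-\beta))$, we claim that
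$$\sum_i y_iq(y_i)\le\min\{\beta S,A\}\le(1-\beta)(1-e^{-S})\le(1-\beta)w(y). \tag{3}$$
The outer inequalities are immediate. By concavity and monotonicity, the middle one needs checking only at $S=A/\beta$. It holds there for large $n$, since $A\to b^2/4<1$ and $A/\beta\to\infty$.

It follows that
$$w(y)-\beta w(x)\ge\sum_iq(y_i)(y_i-x_i)\qquad\text{for all }x\in\{0,1\}^n,\ y\in[0,1]^n.$$
For $x=0$ this is implied by (3). If $x_j=1$, let $F$ be the value of $w(y)$ after setting $y_j=0$. By (3), the right side is at most $(1-\beta)F-(\beta-y_j)^+$. The left side equals $(1-\beta)F+(y_j-\beta)(1-F)$, which is no smaller.

The right side has mean zero under every calibrated pair, so (2) holds. ∎

## IV. Proof of Theorem 1

The proof has two halves. If (2) holds, duality gives an inequality for a single resource, and best responses enforce its sum over resources. If (2) fails, we build games in which the optimal actions are hidden and all other actions behave like calibrated forecasts.

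### A. From Calibration to Prices

The inequality we need is
$$w_\nu(y)-\beta w(x)\ \ge\ \sum_{s=1}^T q^w_s(y_{\preceq s})\,(y_s-x_{i(s)})-\varepsilon_w
\qquad\text{for all }x\in\{0,1\}^n,\ y\in[0,1]^T. \tag{4}$$

**Lemma 1.** *If a local utility design satisfies (4) for every rule, then $\mathbb E\,\mathrm W(a)\ge\beta\,\mathrm{OPT}-\sum_r\varepsilon_{w_r}$. If every $\varepsilon_w$ is zero, then (2) also holds.*

*Proof.* Let $a^{\rm opt}$ be optimal and put $x^r_i=\mathbf 1[r\in a_i^{\rm opt}]$. At a maximizer of (1), the derivative toward the pure action $a^{\rm opt}_{i(s)}$ is nonpositive. That is,
$$\sum_r q_s^{w_r}(y^r_{\preceq s})\,(y^r_s-x^r_{i(s)})\ge0 . \tag{5}$$
Given $\tau$, the final actions are independent, so $\mathbb E\,\mathrm W(a)=\sum_r (w_r)_\nu(y^r)$. Summing (4) over resources and applying (5) at each turn proves the first claim.

For the second claim, each term of the sum in (4) has mean zero under a calibrated pair. ∎

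**Lemma 2.** *Suppose that $\nu$ satisfies (2). For every $w\in\mathcal W$ and integer $K\ge1$, there are prices satisfying (4) with $\varepsilon_w=TL_w/K$. They are bounded by $L_w$ in absolute value and are $2KL_w$-Lipschitz in each coordinate.*

*Proof.* Let $\Gamma=\{0,1/K,\dots,1\}$ and consider the following zero-sum game. The maximizer chooses values $q_s(y_{\preceq s})\in[-L_w,L_w]$ at all grid points. The minimizer chooses a distribution of $(X,Y)$ on $\{0,1\}^n\times\Gamma^T$, not necessarily calibrated. The payoff is
$$\mathbb E\Big[w_\nu(Y)-\beta w(X)-\sum_sq_s(Y_{\preceq s})(Y_s-X_{i(s)})\Big].$$

Given the distribution, put $\hat Y_s=\mathbb E[X_{i(s)}\mid Y_{\preceq s}]$. By transitivity of $\prec$, the vector $\hat Y_{\preceq s}$ is a function of $Y_{\preceq s}$. The tower property then shows that $(X,\hat Y)$ is calibrated. The reply $q_s=L_w\operatorname{sign}(\hat Y_s-Y_s)$ earns
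$$\mathbb E\Big[w_\nu(Y)-\beta w(X)+L_w\sum_s|\hat Y_s-Y_s|\Big]\ \ge\ \mathbb E\big[w_\nu(\hat Y)-\beta w(X)\big]\ \ge\ 0 .$$
The payoff is bilinear and both strategy sets are polytopes. By the minimax theorem, one choice of $q$ satisfies (4) with $\varepsilon_w=0$ at every grid point. This finite system is the linear program mentioned in Section III.

Now let $y\in[0,1]^T$. Round its coordinates independently to adjacent grid points, so that the result $\tilde y$ has mean $y$. Extend the prices by
$$q_s(y_{\preceq s})=\mathbb E\,q_s(\tilde y_{\preceq s}).$$
The extension has the stated bound and Lipschitz constant. Multilinearity gives $\mathbb E\,w_\nu(\tilde y)=w_\nu(y)$. Since $|\tilde y_s-y_s|\le1/K$,
$$\mathbb E\big[q_s(\tilde y_{\preceq s})(\tilde y_s-x_{i(s)})\big]\ge q_s(y_{\preceq s})(y_s-x_{i(s)})-L_w/K .$$
Averaging the grid inequality over $\tilde y$ gives (4). ∎

### B. From Calibration to Hard Games

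Suppose that (2) fails. Each rule $w$ and calibrated pair define a linear function $\nu\mapsto\mathbb E[w_\nu(Y)-\beta w(X)]$, and at every selector one of these functions is negative. The set of selectors is compact, so finitely many functions suffice. By the minimax theorem, one mixture of them is negative at every $\tau$.

Mixtures of calibrated pairs are calibrated. We therefore obtain $\eta>0$ and a finitely supported triple $(w,X,Y)$, with a random rule $w\in\mathcal W$, such that
$$\mathbb E[X_{i(s)}\mid w,Y_{\preceq s}]=Y_s\ \text{ for all }s,\qquad
\mu:=\max_\tau\mathbb E\,w(Y_\tau)\le\beta\,\mathbb E\,w(X)-3\eta . \tag{6}$$
Let $D>0$ bound the absolute values of the rules that occur.

Draw $m$ independent copies $(w_r,X^r,Y^r)$, one for each resource. Put
$$Z_s=(w_r,Y^r_{\preceq s})_{r\in[m]},\qquad Z_\infty=(w_r,X^r,Y^r)_{r\in[m]} .$$
If agent $i$ has turns $s_1\prec\dots\prec s_{k_i}$, its *chain* is $Z_{s_1},\dots,Z_{s_{k_i}},Z_\infty$. Each term determines the previous ones, so this is a Markov chain.

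Fix an integer $B\ge2$. Give agent $i$ a complete $B$-ary tree of depth $k_i$, labeled as follows.

1. Choose a uniformly random root-to-leaf path, called the *planted path*. Label its nodes with the true values of the agent's chain.
2. Label every other node by an independent step of that chain from its parent's label.

All these choices are independent across agents given $Z_\infty$. A leaf label contains an array of bits $(\tilde X^r_i)_{r\in[m]}$, and the leaf represents the action $\{r:\tilde X^r_i=1\}$. The set $\mathcal A_i$ consists of the actions of all the leaves.

The planted leaves represent the actions $\{r:X_i^r=1\}$. Hence
$$\mathbb E\,\mathrm{OPT}\ge m\,\mathbb E\,w(X). \tag{7}$$

We reveal to each agent its whole labeled tree, but not the planted path. This can only help a protocol. We may assume that the agent commits to a leaf, for instance the first leaf that represents its chosen action.

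**Lemma 3.** *With probability at least $1-B^T\exp(-\eta^2m/(2D^2))$, every choice of one non-planted leaf per agent has welfare at most $m(\mu+\eta)$.*

*Proof.* Condition on the planted paths and fix such a choice. Let $\tau_i$ be the turn for which $Z_{\tau_i}$ labels the deepest planted ancestor of agent $i$'s leaf. Below that ancestor, the labels leading to the leaf are an independent run of the chain.

By (6), given $Z_\infty$, agent $i$'s action contains $r$ with probability $Y^r_{\tau_i}$, independently across agents. So each resource contributes $\mathbb E\,w(Y_\tau)\le\mu$ in expectation.

Every transition of every chain is a product over resources. The $m$ contributions are therefore independent, and they lie in $[-D,D]$. Apply Hoeffding's inequality and take a union bound over the at most $\prod_iB^{k_i}=B^T$ choices. ∎

**Lemma 4.** *Under any $C$-bit protocol, a given agent commits to its planted leaf with probability at most $1/B+T\sqrt{C/B}$.*

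*Proof.* Let $u$ be the agent's last turn, and let $J^*\in[B]$ be the last step of its planted path. It suffices to bound the probability of guessing $J^*$ at turn $u$.

*Auxiliary problems.* An agent's *stage-$s$ tree* is the subtree rooted at the planted node that corresponds to its first turn numbered at least $s$. If it has no such turn, this is its planted leaf.

For $s\le u$, define a problem $\mathcal P_s$ in which only turns $s,\dots,u$ are played, with $C$-bit messages. The mover at turn $t$ sees:

- its stage-$s$ tree and shared randomness;
- the messages of turns $t'\prec t$ with $t'\ge s$;
- the values $Z_{t'}$ for turns $t'\prec t$ with $t'<s$.

At turn $u$, the mover guesses $J^*$. Let $p_s$ be the best success probability. The original protocol is a strategy for $\mathcal P_1$.

Consider the mover at turn $s$ of $\mathcal P_s$. Its tree consists of the root label $Z_s$ and child subtrees $\mathcal T_1,\dots,\mathcal T_B$. Its additional values $Z_{t'}$ are determined by $Z_s$. Let $J$ be the index of the planted child.

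Once the planted path is forgotten, a planted subtree has the same law as a non-planted one, since both are generated by the same Markov chain. Thus, given $Z_s$, the subtrees are i.i.d. and independent of $J$. In particular, $p_u=1/B$. It remains to prove that
$$p_s\le p_{s+1}+\sqrt{C/B}\qquad\text{for }s<u. \tag{8}$$

*The first message carries little relevant information.* Take a strategy for $\mathcal P_s$, which we may assume to be deterministic, and let $M$ be its message at turn $s$. Let $V$ consist of $Z_\infty$, all stage-$(s+1)$ trees, and the planted paths within those trees. Then $V$ determines $Z_s$, $\mathcal T_J$ and $J^*$.

Given $V$, the index $J$ is uniform, and the other child subtrees are i.i.d. with a law that depends only on $Z_s$. So the conditional law of $(J,M,(\mathcal T_b)_{b\ne J})$ given $V$ depends only on $(Z_s,\mathcal T_J)$. Measuring information in nats,
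$$I(V;J,M\mid Z_s)=I(\mathcal T_J;M\mid Z_s,J)=\frac1B\sum_{b=1}^BI(\mathcal T_b;M\mid Z_s)\le\frac{C\ln2}{B}. \tag{9}$$
The last step uses the conditional independence of the subtrees.

*Removing the first message.* We build a strategy for $\mathcal P_{s+1}$. For every possible value $z$ of $Z_s$, use shared randomness to draw $(J_z,M_z)$ from the law of $(J,M)$ given $Z_s=z$. Every turn $t\succ s$ is told $Z_s$, and treats $M_{Z_s}$ as the message of turn $s$. The other turns do not need that message.

If agent $i(s)$ moves again, it must also reconstruct its stage-$s$ tree. It places its actual stage-$(s+1)$ tree at position $J_{Z_s}$. It samples the other subtrees from their true conditional law given $(Z_s,\mathcal T_J,J,M)$, evaluated at $(J,M)=(J_{Z_s},M_{Z_s})$, and uses arbitrary subtrees if this event has probability zero. It uses the same sample at all its later turns, each of which is told $Z_s$. All agents then follow the original strategy.

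The simulation differs from the true experiment only in that $(J,M)$ is conditionally independent of $V$ given $Z_s$. By (9) and Pinsker's inequality, the two laws of $(V,J,M)$ are within total variation distance $\sqrt{C/B}$. Everything else is generated from $(V,J,M)$ by the same kernel in both experiments. This proves (8). ∎

We can now combine the four lemmas.

*Proof of Theorem 1.* (a) For each rule $w$, use Lemma 2 with $K=\max\{1,\lceil5mTL_w/\varepsilon\rceil\}$. Lemma 1 then gives the guarantee.

To obtain finite messages, round each announcement to a multiple of $K^{-2}$ and apply (4) to the rounded history. Rounding changes $w_\nu$ by at most $TL_w/K^2$. The mover optimizes against the rounded earlier announcements, so (5) holds with only its own coordinate unrounded. Rounding that coordinate changes each term by at most $2L_w/K+L_w/K^2$. The total loss per resource is at most $5TL_w/K\le\varepsilon/m$. Each announced number takes $O(\log(K+1))$ bits.

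(b) Choose $c>0$ with $3cT\ln2<\eta^2/(2D^2)$. Let $B=\lceil2^{3cm}\rceil$ and $C\le2^{cm}$. By Lemmas 3 and 4, with probability $1-o(1)$ no agent commits to its planted leaf and the welfare is at most $m(\mu+\eta)$. Since $|\mathrm W|\le mD$, (6) and (7) give
$$\mathbb E[\mathrm W(a)-\beta\,\mathrm{OPT}]\le m(\mu+\eta)-\beta m\,\mathbb E\,w(X)+o(m)\le-\eta m$$
for large $m$. Some game in the support therefore satisfies the claimed inequality. ∎

## V. Proof of Theorem 2

Let $\kappa(x)=(\sum_id_ix_i)^2$ on $\{0,1\}^n$, so that $w_r=-v_r\kappa$. Its multilinear extension is
$$\kappa(y)=\Big(\sum_id_iy_i\Big)^2+\sum_id_i^2y_i(1-y_i). \tag{10}$$
We write $(i,t)$ for the turn of agent $i$ in round $t$.

### A. The Design

Define points and steps in the plane by
$$b_t=\sec^t\!\phi\,(\cos t\phi,\ \sin t\phi)\quad(1\le t\le k+1),\qquad \omega_t=b_{t+1}-b_t\quad(1\le t\le k).$$
Then $\langle\omega_t,b_t\rangle=0$, $b_1=(1,\tan\phi)$ and $b_{k+1}=(0,\sqrt{\rho_k})$. The first coordinate of $\omega_t$ is $-\theta_t$, where
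$$\theta_t=\tan\phi\,\sec^t\!\phi\,\sin t\phi>0 .$$
By telescoping, $\sum_t\theta_t=1$. The selector picks round $t$ with probability $\theta_t$, independently for each agent.

Each resource stores a vector $z\in\mathbb R^2$, initially zero. At turn $(i,t)$, it adds $d_iy_{i,t}\omega_t$ to this vector. Let $z_{i,t}$ be the result. The price is $-v_rp_{i,t}$, where the toll $p_{i,t}$ is
$$p_{i,t}=2d_i\langle z_{i,t},\omega_t\rangle+\theta_td_i^2 .$$
These prices are affine, and the resulting utility (1) is concave.

*Proof of Theorem 2(a).* We verify (4) with $\beta=1+\rho_k$ and no error. Fix $x$ and $y$, and put
$$\bar y_i=\sum_t\theta_ty_{i,t},\qquad \ell_t=\sum_id_iy_{i,t},\qquad o=\sum_id_ix_i .$$
Let $z^t=\sum_{s\le t}\ell_s\omega_s$ be the stored vector after round $t$. The first coordinate of $z^k$ is $-\sum_id_i\bar y_i$. Call its second coordinate $\zeta$.

For any two vectors, $2\langle z',z'-z\rangle\ge\|z'\|^2-\|z\|^2$. Telescoping over turns and using (10),
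$$\sum_{i,t}p_{i,t}y_{i,t}\ \ge\ \|z^k\|^2+\sum_id_i^2\bar y_i\ \ge\ \kappa(\bar y)+\zeta^2 . \tag{11}$$

During round $t$, the stored vector changes only by nonnegative multiples of $\omega_t$. Hence $\langle z_{i,t},\omega_t\rangle\le\langle z^t,\omega_t\rangle$. Moreover,
$$\sum_t\langle z^t,\omega_t\rangle=\sum_s\ell_s\langle\omega_s,b_{k+1}-b_s\rangle=\langle z^k,b_{k+1}\rangle=\sqrt{\rho_k}\,\zeta .$$
Since $\sum_id_i^2x_i\le o^2$, it follows that
$$\sum_{i,t}p_{i,t}x_i\ \le\ 2\sqrt{\rho_k}\,o\,\zeta+o^2\ \le\ (1+\rho_k)o^2+\zeta^2 . \tag{12}$$

Subtracting (12) from (11) gives
$$\kappa(\bar y)-(1+\rho_k)\kappa(x)\le\sum_{i,t}p_{i,t}(y_{i,t}-x_i).$$
The selector is independent across agents, so $\kappa_\nu(y)=\kappa(\bar y)$. Multiplying by $-v_r$ gives (4), and Lemma 1 applies. ∎

### B. Optimality

Suppose that (2) holds with a given $\beta$ for every number of agents and all weights. We will show that $\beta\ge1+\rho_k$.

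We first construct a calibrated pair. Fix rational numbers $\lambda_1,\dots,\lambda_k\in(0,1/2)$ and $\delta\in(0,1)$. Put $N=\lceil\delta^{-2}\rceil$ and $f_t(z)=(1-\lambda_t)e^{\lambda_tz}$. Take agents $g\in[N]^k$ in lexicographic order, with weights
$$d_g=\prod_tf_t(\delta g_t).$$
Let $G_1,\dots,G_k$ be independent geometric variables on $\{1,2,\dots\}$ with success probability $\delta$. Define
$$X_g=\mathbf 1[G=g],\qquad Y_{g,t}=\mathbf 1[G_{<t}=g_{<t},\ G_t\ge g_t]\cdot\delta\prod_{s>t}\Pr[G_s=g_s]. \tag{13}$$

On the event in this indicator, all forecasts up to and including turn $(g,t)$ take fixed values. The conditional probability that $G=g$ given this event is $Y_{g,t}$. Outside the event, $X_g=Y_{g,t}=0$. Thus the pair is calibrated. Put
$$\Lambda_t=\sum_gd_gY_{g,t},\qquad Q=\mathbb E\Big(\sum_gd_gX_g\Big)^2=\sum_gd_g^2\,\mathbb E X_g .$$

A selector may treat different agents differently. The next lemma averages this freedom away.

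**Lemma 5.** *There is $\theta\in\Delta_k$ such that $\mathbb E(\sum_t\theta_t\Lambda_t)^2\le(\beta-1+\delta)\,Q$.*

*Proof.* Since the $\lambda_t$ are rational, we can write $d_g=d_0\chi^{j_g}$ with $d_0>0$, $\chi>1$ and positive integers $j_g$. Let $h_g$ be the lexicographic rank of $g$, and let $R$ be the largest of all the $h_g$ and $j_g$.

For $P>R$, consider agents $(h,j)\in[P]^2$ in lexicographic order, where $(h,j)$ has weight $\chi^j$. Let $\nu$ satisfy (2) for these agents. Let $\theta^{h,j}\in\Delta_k$ be the law of the round that $\nu$ selects for $(h,j)$.

For any shift $(h,j)\in\{0,\dots,P-R\}^2$, assign the role $g$ to agent $(h+h_g,j+j_g)$. Give all other agents $X=Y=0$. This assignment preserves the order and rescales all the weights $d_g$ by a common factor. Hence (2) applies to the pair (13) and bounds its expected cost by $\beta Q$.

We have $Y_{g,t}\le\delta$ and $\mathbb E Y_{g,t}=\mathbb E X_g$. So, for every selected $\tau$, the second term of (10) has expectation at least $(1-\delta)Q$. Apply Jensen's inequality to the first term, averaging over $\tau$ and over a uniformly random shift. This gives
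$$\mathbb E\Big(\sum_{g,t}\bar\theta^g_t\,d_gY_{g,t}\Big)^2\le(\beta-1+\delta)Q,$$
where $\bar\theta^g$ is the average of the vectors $\theta^{h,j}$ over a square of side $P-R+1$ inside $[P]^2$.

Each $\bar\theta^g$ is within $O(R/P)$ of the average over all of $[P]^2$. Let $P\to\infty$ along a subsequence on which that average converges. Its limit is the required $\theta$. ∎

*Proof of Theorem 2(b).* Let $\delta\to0$ along a sequence on which the vectors from Lemma 5 converge to some $\theta\in\Delta_k$. The variables $\delta G_t$ converge in law to independent exponential variables $V_t$ of mean one. Put
$$\gamma_t=\frac{\lambda_t}{1-\lambda_t}\in(0,1),\qquad \xi_t=\prod_{s\le t}f_s(V_s),\qquad\xi_0=1 .$$
We have $\mathbb Ef_t(V_t)=1$ and $\mathbb Ef_t(V_t)^2=1/(1-\gamma_t^2)$. In particular, $(\xi_t)$ is a martingale.

Summing geometric series, and using $2\lambda_t<1$ and $\delta N\to\infty$, gives
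$$\mathbb E[f_t(\delta G_t);G_t\le N]\to1,\qquad Q\to\mathbb E\,\xi_k^2 .$$
On the event $G\in[N]^k$, whose probability tends to one,
$$\Lambda_t=\prod_{s<t}f_s(\delta G_s)\cdot\delta\sum_{j\le G_t}f_t(\delta j)\cdot\prod_{s>t}\mathbb E[f_s(\delta G_s);G_s\le N].$$
Hence the variables $\Lambda_t$ converge jointly in law to
$$\Lambda^*_t=\xi_{t-1}\int_0^{V_t}f_t(z)\,dz=\xi_t+\frac{\xi_t-\xi_{t-1}}{\gamma_t}.$$
By Fatou's lemma, $\mathbb E(\sum_t\theta_t\Lambda_t^*)^2\le(\beta-1)\,\mathbb E\,\xi_k^2$.

Put $\Theta_t=\sum_{s\ge t}\theta_s$, with $\Theta_{k+1}=0$, and
$$u_t=\gamma_t\Theta_t+\theta_t=(1+\gamma_t)\Theta_t-\Theta_{t+1}.$$
Then
$$\sum_t\theta_t\Lambda_t^*=1+\sum_t\frac{u_t}{\gamma_t}(\xi_t-\xi_{t-1}).$$
Martingale differences are orthogonal, and
$$\mathbb E(\xi_t-\xi_{t-1})^2=\gamma_t^2\,\mathbb E\,\xi_t^2=\gamma_t^2\prod_{s>t}(1-\gamma_s^2)\;\mathbb E\,\xi_k^2 .$$
Therefore
$$\beta-1\ge\sum_tu_t^2\prod_{s>t}(1-\gamma_s^2).$$

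Telescoping gives $\sum_tu_t\prod_{s>t}(1+\gamma_s)=\prod_s(1+\gamma_s)$. The Cauchy–Schwarz inequality now eliminates $\theta$:
$$\beta-1\ \ge\ \frac{\prod_{s=1}^k(1+\gamma_s)^2}{\sum_{t=1}^k\prod_{s>t}\frac{1+\gamma_s}{1-\gamma_s}} . \tag{14}$$

This holds for a dense set of $\gamma\in(0,1)^k$. By continuity, it holds at $\gamma_s=\tan\phi/\tan s\phi$. The boundary value $\gamma_1=1$ causes no difficulty, because $\gamma_1$ does not occur in the denominator. At this point,
$$1\pm\gamma_s=\frac{\sin((s\pm1)\phi)}{\cos\phi\,\sin s\phi}.$$
Since $(k+1)\phi=\pi/2$, the numerator of (14) is $\sec^{2k}\phi/\sin^2\phi$. The denominator is
$$\sum_{t=1}^k\frac{\cos\phi}{\sin t\phi\,\sin((t+1)\phi)}=\cot\phi\sum_{t=1}^k\big(\cot t\phi-\cot((t+1)\phi)\big)=\cot^2\phi .$$
Thus $\beta-1\ge\sec^{2k+2}\phi=\rho_k$.

For every smaller $\beta$, condition (2) therefore fails for some number of agents and some weights. Theorem 1(b) gives the communication bound. ∎

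## VI. Conclusion

On any fixed schedule, local utility design matches the worst-case guarantee of every protocol with subexponential messages, up to an arbitrarily small additive error. This requires prices with memory, mixed responses, and a lottery over those responses. Finding the optimal transient guarantee then reduces to an inequality for calibrated forecasts on one resource, which we solved for weighted linear congestion games at every horizon.

Our lower bounds use exponentially large action sets and a schedule fixed before the game is chosen. The corresponding questions for small action sets, and for random or adaptive schedules, are not settled here.
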